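# How Tight Can a Policy-Independent Occupancy Bound Be? Limits of Sweep-Based Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Alkaee Taleghan et al. (2015) guide exploration in an MDP with an upper bound on state occupancies that is computed, like a value function, by dynamic programming. They suspect that the bound is too loose. This paper determines how far it can be tightened by *sweep algorithms*, which either make sequential passes over the transition table or pass messages along transitions. The cost of such an algorithm is the number of sweeps times the bits per state or per message. Suppose that the effective horizon and $\log|A|$ are $|S|^{o(1)}$, and allow a constant additive error. We give an algorithm of cost $|S|^{o(1)}$ that overestimates the largest achievable occupancy of every state by a factor of $O(|S|)$. We prove, with no complexity assumption, that a factor of $|S|^{1-\varepsilon}$ requires polynomial cost for every fixed $\varepsilon>0$, even with sparse transitions and at most $|S|$ actions. For a factor of $|S|^\alpha$ with $0<\alpha<1/2$, the optimal cost is $|S|^{1-\alpha\pm o(1)}$. The lower bound in this last result uses superpolynomially many actions.

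**Keywords:** Markov decision processes, MDP planning, occupancy measure, dynamic programming, communication complexity

## 1. Introduction

A planner with an expensive simulator should spend few samples on states that it is unlikely to visit. The optimal policy is unknown during planning, so it is useful to bound the occupancy of each state under all policies at once. Alkaee Taleghan et al. (2015) introduced such a bound, $\overline\mu$, and built their DDV-UPPER heuristic on it. They put forward $\overline\mu$ as an object of independent interest, because a single recurrence yields it for all states. However, DDV-UPPER did poorly in their experiments, and the first explanation they offer is that $\overline\mu$ is very loose.

The ideal replacement is the *occupancy envelope* $\mu^{\max}(s)=\max_\pi\mu^\pi(s)$. It can be computed by solving one MDP per state, which multiplies the work by $|S|$. Value iteration handles one goal and all starting states together. Can some dynamic program handle one starting state and all goals together, even approximately?

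We answer this question for sweep algorithms, a class that includes value iteration and the iteration for $\overline\mu$. The following summary assumes a constant additive error and that $1/(1-\gamma)$ and $\log|A|$ are $|S|^{o(1)}$.

1. The bound $\overline\mu$ can be too large by a factor exponential in $|S|$. We reduce the factor to $4(|S|+1)$ at cost $|S|^{o(1)}$, and to any $t$ with $8\le t\le|S|$ at cost $|S|^{1+o(1)}/t$.
2. The linear factor is essentially optimal at cost $|S|^{o(1)}$. For each $\varepsilon>0$ there is a $\delta>0$ such that a factor of $|S|^{1-\varepsilon}$ requires cost $|S|^\delta$. This holds with $|A|\le|S|$ and $O(\log|S|)$ successors per state-action pair.
3. The trade-off $|S|/t$ is optimal, up to a factor of $|S|^{o(1)}$, when $t=|S|^\alpha$ and $0<\alpha<1/2$. The hard MDPs have horizon $O(\log^2|S|)$ but superpolynomially many actions.

Section 2 gives the definitions, and Section 3 shows how loose $\overline\mu$ can be. Section 4 discusses earlier work. Section 5 contains the algorithm and the lower bounds, and Section 6 describes what remains open.

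## 2. Definitions

An MDP has finite state and action sets $S$ and $A$, each of size at least two, transition probabilities $P(s'|s,a)$, a discount factor $\gamma\in(0,1)$, and a start state $s_0$. The distributions $P(\cdot|s,a)$ are the *rows* of $s$. Policies may be randomized and depend on history. Define

$$\mu^\pi(s)=\sum_{h\ge0}\gamma^h\,\mathbb P^\pi[s_h=s],\qquad \mu^{\max}(s)=\sup_\pi\mu^\pi(s).$$

**Definition 1** *A function $U$ on $S$ is a $(t,\eta)$-bound if, for all $s$,*

$$\mu^{\max}(s)\le U(s)\le t\,\mu^{\max}(s)+\eta .$$

**Definition 2** *A sweep algorithm with $R$ sweeps and width $B$ is of one of two types. Its cost is $RB$.*

- *A **table algorithm** receives the states in a given order. In each sweep it goes through them forward or backward, seeing the rows of one state at a time. It carries at most $B|S|$ bits of memory from one state to the next, and it produces $U$ from its final memory.*
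- *A **local algorithm** has a processor with unlimited memory at each state. The processor knows its index, its rows, and its predecessors and successors. In each sweep it sends at most $B$ bits to each of these neighbors. The processors act simultaneously or in an order fixed in advance. At the end, the processor at $s$ outputs $U(s)$.*

*Both types know $|S|$, $|A|$, $\gamma$, and $s_0$. They may use unlimited computation and shared randomness, and they must succeed with probability at least $2/3$.*

For $\eta\in(0,1]$, let

$$H=\left\lceil\frac1{1-\gamma}\ln\frac{2}{\eta(1-\gamma)}\right\rceil .$$

Times $h\ge H$ contribute at most $\eta/2$ to any occupancy. Thus $H$ sweeps of value iteration, with reward 1 at $s$ and 0 elsewhere, approximate any single value $\mu^{\max}(s)$.

## 3. An Example with Exponential Slack

Alkaee Taleghan et al. (2015, Equation 14) set $\overline\mu(s_0)=1$ and

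$$\overline\mu(s)=\gamma\sum_{s^-}\overline\mu(s^-)\max_a P_{upper}(s|s^-,a),\tag{1}$$

where $P_{upper}$ is the largest transition probability that their confidence sets allow. Their Lemma 8 states that $\overline\mu$ dominates the occupancy of optimal policies. The recurrence does not use the rewards, and every policy is optimal when the rewards are zero. Any replacement that also ignores rewards must therefore dominate $\mu^{\max}$. Our example and lower bounds concern the easiest case, in which the model is known and $P_{upper}=P$.

Let $\gamma=1/2$. Place $m$ layers of two states after $s_0$, followed by an absorbing state, so that $|S|=2m+2$. Action $i\in\{1,2\}$ leads to state $i$ of the next layer. In layer $h$ we have $\mu^{\max}=2^{-h}$, whereas (1) gives $\overline\mu=1/2$. Hence $\overline\mu$ is a $(t,1/4)$-bound only if $t\ge2^{m-2}$.

## 4. Previous Work on Occupancy Envelopes

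Largest visitation probabilities appear in reward-free exploration (Jin et al., 2020), instance-dependent PAC bounds (Wagenmaker et al., 2022), and the coverability coefficient (Xie et al., 2023). A uniform mixture of one maximizing policy per state comes within a factor $|S|$ of the envelope, but constructing it takes $|S|$ planning problems. Amortila et al. (2024) build more refined covers, also through a sequence of planning problems.

Our algorithm instead adjusts the action probabilities at all states together. Its multiplicative update is of the kind studied by Cover (1984) and Dayan and Hinton (1997). The telescoping analysis adapts an idea that Cohen et al. (2019) used for the John ellipsoid.

The closest lower bounds are those of Chatterjee et al. (2016, 2018). They show that deciding almost-sure reachability for many separate targets takes nearly quadratic time under the Orthogonal Vectors conjecture. Maximum inner product can be written as the envelope of a three-step MDP, so the results of Abboud et al. (2017) and Chen (2018) give conditional hardness for subpolynomial approximation factors. These results address general algorithms under a hypothesis. Ours address sweep algorithms, need no hypothesis, and reach factors of $|S|^{1-\varepsilon}$.

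Unconditional bounds are known for related problems. Sami and Twigg (2008) study communication in distributed Markov chain computations. The streaming reachability bound of Guruswami and Onak (2013) and the locality bound of Shihab (2026) apply when there are too few sweeps to follow a path. In our instances, polynomial cost is needed although every relevant path has subpolynomial length.

We use three established tools. The first is two-party simulation of an algorithm, as in Das Sarma et al. (2012). The second is the sum-check protocol of Lund et al. (1992), which Aaronson and Wigderson (2009) applied to set disjointness. The third is the encoding of an interactive proof by alternating maxima and averages (Abboud and Rubinstein, 2018; Chen et al., 2019). Our main technical contribution is a way to amplify the resulting gap to $t$ while multiplying the number of states by only about $t$.

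## 5. Upper and Lower Bounds for Sweep Algorithms

### 5.1 A Bound with Linear Slack

Algorithm 1 handles a group $G\subseteq S$ of target states. It rewards each target in inverse proportion to its current occupancy and then reweights each action by its value. Rounding is part of the algorithm, so the weights $\pi_i(\cdot|s,h)$ may sum to slightly less than one.

> **Algorithm 1:** ENVELOPE$(G,\eta)$
>
> Set $I=\lceil H\log_2|A|\rceil$, $c=4(|G|+1)$, $\xi=\eta/(2c)$, and $\pi_1(a|s,h)=1/|A|$.
>
> For $i=1,\dots,I$:
>
> 1. Let $\nu_0$ be the point mass at $s_0$, let $\nu_{h+1}(s')=\gamma\sum_{s,a}\nu_h(s)\pi_i(a|s,h)P(s'|s,a)$, and let $\mu_i=\sum_{h<H}\nu_h$. Compute $m_i\ge0$ with $\mu_i-\xi\le m_i\le\mu_i$.
> 2. Set $r_i(s)=1/H+\mathbb I[s\in G]/(m_i(s)+\xi)$ and $V_i(\cdot,H)=0$.
> 3. For $h=H-1,\dots,0$, set $Q_i(s,h,a)=r_i(s)+\gamma\sum_{s'}P(s'|s,a)V_i(s',h+1)$. Let $V_i(s,h)$ be $\sum_a\pi_i(a|s,h)Q_i(s,h,a)$ rounded up to an integer power of $2^{1/H}$.
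> 4. Set $\pi_{i+1}(a|s,h)=\pi_i(a|s,h)\,Q_i(s,h,a)/V_i(s,h)$.
>
> Return $U(s)=c\max_i m_i(s)+\eta$ for $s\in G$.

**Theorem 3** *For every $t\ge8$ and $\eta\in(0,1]$, a deterministic sweep algorithm of either type computes a $(t,\eta)$-bound at cost*

$$O\!\left(\left(1+\frac{|S|}{t}\right)H^4\log^2|A|\,\log\frac{H|S|}{\eta}\right).$$

**Proof** For $h<H$, all $Q_i$, $V_i$, and $\pi_i$ are positive, and $\sum_a\pi_i(a|s,h)\in[2^{-1/H},1]$. Increasing the weights until they form a policy can only increase occupancies. Hence $m_i\le\mu^{\max}$, and $U\le c\,\mu^{\max}+\eta$ on $G$.

For the other inequality, unroll step 3. The $H$ roundings contribute a factor of at most 2, and $\sum_s\mu_i(s)\le H$, so

$$V_i(s_0,0)\le2\sum_s\mu_i(s)r_i(s)\le2(1+|G|)=c/2.\tag{2}$$

Let a tilde denote the geometric mean over $i=1,\dots,I$. Step 4 telescopes to

$$1\ge\pi_{I+1}(a|s,h)=\frac1{|A|}\left(\frac{\tilde Q(s,h,a)}{\tilde V(s,h)}\right)^{I}.$$

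By Hölder's inequality, a geometric mean of nonnegative sums is at least the sum of the geometric means. Since $|A|^{1/I}\le2^{1/H}$, every action satisfies

$$\tilde r(s)+\gamma\sum_{s'}P(s'|s,a)\tilde V(s',h+1)\le\tilde Q(s,h,a)\le2^{1/H}\tilde V(s,h).\tag{3}$$

By backward induction, the optimal value for reward $\tilde r$ from state $s$ over times $h,\dots,H-1$ is at most $2^{(H-h)/H}\tilde V(s,h)$. By (2), its value at $(s_0,0)$ is at most $c$. For $s\in G$ we have $\tilde r(s)\ge1/(\max_i m_i(s)+\xi)$. So under any policy, the occupancy of $s$ before time $H$ is at most $c\max_i m_i(s)+\eta/2$. Later times add at most $\eta/2$, which gives $\mu^{\max}(s)\le U(s)$.

To obtain the factor $t$, process $O(1+|S|/t)$ groups of size at most $\lfloor t/4\rfloor-1$ in turn. Each takes $2HI$ sweeps. A table algorithm stores the $V_i$ and $m_i$, which is $O(HI)$ numbers per state, and recomputes $Q_i$ and $\pi_i$ when it reads a state's rows. A local algorithm sends one number per message.

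It remains to count bits. In step 1, round each contribution of $s$ to $\nu_{h+1}(s')$ down to a binary grid of spacing at most $\xi/(H|S|)^2$. Each sweep loses total mass at most $\xi/H^2$, and lost mass does not grow under propagation. The total error in $\mu_i$ is therefore at most $\xi$. For $h<H$, the value $V_i(s,h)$ lies in $[1/(2H),\,2(1+H/\xi)]$ and is stored by its exponent. Thus every stored number takes $O(\log(H|S|/\eta))$ bits. ∎

The method also applies to uncertain models, the setting of (1). Let $\mathcal K_s$ be a compact convex set of next-state distributions, such as the closed convex hull of the confidence sets of the actions at $s$. Define $\mu^{\max}$ by allowing any choice from $\mathcal K_s$ at each visit.

**Proposition 4** *For such sets, a $(4(|S|+1),\eta)$-bound can be computed in $O(H^2\log|S|)$ sweeps, given exact arithmetic and exact maximization of weighted log-likelihoods over each $\mathcal K_s$.*

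**Proof** Run Algorithm 1 without rounding, with $G=S$ and $I=\lceil H\log_2|S|\rceil$. At each $(s,h)$, replace the mixture of rows by a distribution $p_i\in\mathcal K_s$. Let $p_1$ be the average over $s'$ of a maximizer of $p(s')$, so that $p\le|S|p_1$ for all $p\in\mathcal K_s$. For $h<H-1$, replace step 4 by

$$p_{i+1}=\arg\max_{p\in\mathcal K_s}\sum_{s'}p_i(s')V_i(s',h+1)\ln p(s').$$

Sums run over the support of $p_1$, on which every $p_i$ is positive. First-order optimality gives, for every $p\in\mathcal K_s$,

$$r_i(s)+\gamma\sum_{s'}p(s')\frac{p_i(s')}{p_{i+1}(s')}V_i(s',h+1)\le V_i(s,h).$$

Take geometric means and use $p_1/p_{I+1}\ge1/|S|$. This gives the inequality between the outer terms of (3), with $p$ in place of $P(\cdot|s,a)$. For $h=H-1$ that inequality is immediate. The rest of the proof is unchanged. ∎

### 5.2 From Set Disjointness to Occupancy

The lower bounds rest on the following result.

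**Theorem 5** (Kalyanasundaram and Schnitger, 1992; Razborov, 1992) *Alice holds $f:\{0,1\}^n\to\{0,1\}$ and Bob holds $g:\{0,1\}^n\to\{0,1\}$, with the promise that $\sum_x f(x)g(x)\in\{0,1\}$. Any protocol with shared randomness that determines this sum with probability at least $2/3$ exchanges $\Omega(2^n)$ bits.*

Consider functions $f(y,x)$ and $g(y,x)$ that satisfy the promise, where $y\in\{0,1\}^d$ and $x\in\{0,1\}^k$. Call $y$ a *hit* if $\sum_x f(y,x)g(y,x)=1$. Throughout, $d$, $k$, and $\tau$ are integers with $d,k\ge1$, $d+k\le n$, and $0\le\tau\le k$. We take $n$ sufficiently large, and all $o(n)$ terms are uniform in these parameters.

**Definition 6** *A $(d,k,\tau)$-filter assigns to each such pair $f,g$ a layered MDP with one entry state and one exit state for each $y$. The exits form the last layer. Every transition out of a layer goes to the next layer or to an absorbing failure state reserved for that layer. The following conditions hold.*

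1. *The states do not depend on $f$ or $g$, and the rows of each layer depend on at most one of them. Which one is fixed in advance.*
2. *If $y$ is a hit, some policy reaches exit $y$ with probability 1.*
3. *If $y$ is not a hit, every policy reaches exit $y$ with probability at most $2^{-\tau}$.*

Filters can be arranged in a tree. Split an $n$-bit index as $(y_1,\dots,y_L,x)$, where $y_i$ has $d_i$ bits, and put $k_i=n-d_1-\dots-d_i$. Level $i$ contains one copy of a $(d_i,k_i,\tau_i)$-filter for each prefix $(y_1,\dots,y_{i-1})$, applied to the restrictions of $f$ and $g$ to that prefix. Its exit $y_i$ is the entry of the copy for $(y_1,\dots,y_i)$. The entry at level 1 is $s_0$. The exits at level $L$ are the *leaves*, and they lead to an absorbing state.

Finally, put a *buffer* in front of each layer state other than $s_0$. The buffer receives that state's incoming transitions and moves to it deterministically. This at most doubles the numbers of states and layers. Let $D$ be the resulting number of layers, set $\gamma=1-1/(2D)$, and list the states layer by layer. Isolated absorbing states may be added as padding.

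**Lemma 7** *Let $T=\tau_1+\dots+\tau_L$ and $t\le2^T/8$. A sweep algorithm that computes a $(t,1/4)$-bound on these MDPs has cost $\Omega(2^n/(D|S|))$.*

**Proof** If $f$ and $g$ have a common 1, each block $y_i$ of its index is a hit in the corresponding filter. Some leaf can then be reached with probability 1, so it has $U\ge\gamma^D\ge1/2$.

Otherwise there are no hits. Reaching a given leaf requires taking one prescribed exit at each level. Conditional on the history at entry to level $i$, that exit is taken with probability at most $2^{-\tau_i}$. A leaf is visited at most once, so every leaf has $U\le t2^{-T}+1/4\le3/8$. Hence the output decides the problem of Theorem 5.

Assign each original layer to a player who knows its rows. Give the same player its failure states and the buffers that follow it. The players can simulate one sweep of a table algorithm by handing over its memory $O(D)$ times. For a local algorithm, each player knows the initial data of his or her own processors. Only edges from buffers to their original states can cross between the players, and there are at most $|S|$ of these. In either case the simulation uses $O(RBD|S|)$ bits. ∎

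### 5.3 A Test That Stores Little Besides Its Random Digits

We describe an MDP by saying what its state stores, in addition to the layer number. Choices of the *controller* are actions, and draws by *chance* are random transitions. An action that violates a stated requirement leads to failure.

For a field element $u$, define the fingerprint $\chi_u(y)=\sum_{i=1}^d y^{(i)}u^{i-1}$, where $y^{(i)}$ is bit $i$ of $y$. Two distinct strings have the same fingerprint for fewer than $n$ values of $u$.

The state will remember $y$ only through fingerprints. A fingerprint with error $1/t$ needs about $t$ seeds and $t$ values, so storing one next to $x$ would multiply the number of states by $t^2$. The test below replaces $x$ by random digits. These digits can also serve as the seed, which saves one factor of $t$.

Choose integers $b$ and $J$ with $bJ\ge k$, a prime $p>2^{b+1}$, and a prime $p_0\in[2n,4n]$. Let $Z=\{0,\dots,2^b-1\}\subset\mathbb F_p$. Embed $\{0,1\}^k$ in $Z^J$, and extend $f(y,\cdot)$ and $g(y,\cdot)$ by zero. Let $\hat f_y$ and $\hat g_y$ be their interpolating polynomials over $\mathbb F_p$, of degree less than $2^b$ in each variable.

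The *test* starts with a claim $v=1$ and takes $J+1$ steps.

- **Steps $j=1,\dots,J$.** The controller names a univariate polynomial $\phi$ of degree less than $2^{b+1}$ with $\sum_{\zeta\in Z}\phi(\zeta)=v$. Chance draws $z_j$ uniformly from $\mathbb F_p$. The state stores $z_1,\dots,z_j$ and the new claim $v=\phi(z_j)$.
- **Step $J+1$.** The controller names $y'\in\{0,1\}^d$ and $v'\in\mathbb F_p$ with $\hat f_{y'}(z)v'=v$. Chance draws $u$ uniformly from $\mathbb F_{p_0}$. The state stores the *verdict* $(z,v',u,e)$, where $e=\chi_u(y')$.

The verdict *admits* $y$ if $\hat g_y(z)=v'$ and $\chi_u(y)=e$. The first $J$ steps use neither input, and step $J+1$ uses only $f$. Checking admission uses only $g$.

**Lemma 8** *If $y$ is a hit, the controller can ensure that the verdict admits $y$. Otherwise, under every policy, the test ends with a verdict admitting $y$ with probability at most $1-\frac12(1-2^{b+1}/p)^J$.*

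**Proof** Let $F=\hat f_y\hat g_y$. Call the claim after step $j$ *correct* if it equals $\sum_{w\in Z^{J-j}}F(z_1,\dots,z_j,w)$. The initial claim is correct exactly when $y$ is a hit. In that case the controller names

$$\phi_j^*(X)=\sum_{w\in Z^{J-j}}F(z_1,\dots,z_{j-1},X,w)$$

at step $j$, and it names $y'=y$ and $v'=\hat g_y(z)$ at the last step.

Suppose that $y$ is not a hit. If the claim before step $j$ is incorrect, every legal $\phi$ differs from $\phi_j^*$, so the two agree at fewer than $2^{b+1}$ points. Thus, with probability at least $(1-2^{b+1}/p)^J$, the process fails or reaches step $J+1$ with $v\ne F(z)$. In the second case, naming $y'=y$ forces $v'\neq\hat g_y(z)$. Naming $y'\ne y$ gives $e\ne\chi_u(y)$ with probability at least $1/2$. ∎

### 5.4 Two Filters

Both filters repeat the test. They are designed so that once a test has excluded $y$, the controller is very unlikely to regain access to exit $y$.

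**Lemma 9** *There is a $(d,k,\tau)$-filter with at most $(2^d+2^k)2^{\tau+o(n)}$ states, $2^{o(n)}$ layers, $2^{d+o(n)}$ actions, and $O(n)$ successors per row.*

**Proof** Choose

$$b=\lceil\log_2\log_2n\rceil,\qquad J=\lceil k/b\rceil+\lceil\log_2n\rceil+2,\qquad \rho=2^{-J-1},$$

and a prime $p\in[b2^b,2b2^b]$. Then $J=o(n)$ and $p^J=2^{k+o(n)}$. Since $b\ge4$, Lemma 8 bounds the probability of admitting a given non-hit by $1-\rho$. Also,

$$p^J\ge2^k4^J\ge2^{\tau+1}n/\rho.$$

Let $\ell\le J$ be the least integer with $p^\ell\ge2^{\tau+1}n/\rho$, so that $p^\ell=2^{\tau+o(n)}$. Fix a prime $p_1\in[p^\ell,2p^\ell]$.

At the entry, the controller chooses a *candidate* in $\{0,1\}^d$, which the state stores. There follow $K=\lceil(\tau+1)/\rho\rceil$ rounds of this form.

1. Run the test. When $z_\ell$ is drawn, read $z_1,\dots,z_\ell$ as the base-$p$ digits of an element $\sigma\in\mathbb F_{p_1}$. Replace the stored candidate by its fingerprint under $\chi_\sigma$.
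2. After the verdict, the controller names a new candidate that is admitted and has the stored fingerprint. The state keeps only this candidate.

The candidate after round $K$ is the exit. Condition 1 of Definition 6 holds by construction, and condition 2 follows from Lemma 8 by always naming the hit.

Fix a non-hit $y$ and a policy. Let $q_i$ be the probability that the candidate after round $i$ is $y$. A round that starts with $y$ ends with $y$ with probability at most $1-\rho$. A round that starts with another candidate can end with $y$ only after a fingerprint collision. That candidate was fixed before $\sigma$ was drawn, so a collision has probability at most $n/p^\ell$. Therefore $q_{i+1}\le(1-\rho)q_i+n/p^\ell$, and

$$q_K\le e^{-\rho K}+\frac{n}{\rho p^\ell}\le2^{-\tau}.$$

A layer that stores a candidate has at most $2^dp^{\ell+1}$ states. Every other layer has at most $p_1p^{J+1}p_0^2$ states. There are $O(KJ)=2^{o(n)}$ layers. Each state needs at most $\max(p^{2^{b+1}},2^dp)\le2^{d+o(n)}$ actions, and each row has at most $\max(p,p_0)=O(n)$ successors. ∎

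The term $2^{d+\tau}$ comes from storing the candidate while its seed is drawn. The second filter removes this term by letting candidates appear only in actions. It needs larger digits, and hence more actions.

**Lemma 10** *There is a $(d,k,\tau)$-filter with at most $2^d+2^{k+\tau+o(n)}$ states, $O(n^2)$ layers, and $\log|A|=2^{O(\log^2n)}$.*

**Proof** Choose

$$b=\lceil(\log_2n)^2\rceil,\qquad J=\lceil k/b\rceil+1,\qquad \ell=\lceil\tau/b\rceil+1,$$

and a prime $p\in[4n2^b,8n2^b]$. Then $\ell\le J\le n$. By Lemma 8, a test admits a given non-hit with probability at most $3/4$.

The state contains a *register* of $\ell$ cells, initially empty. Cell $j$ holds a pair $(z_j,e_j)\in\mathbb F_p^2$. A string $y$ *fits* the register if $\chi_{z_j}(y)=e_j$ in every nonempty cell. Run $K=12(\tau+1)$ tests in succession, with the following additions.

1. In step $j\le\ell$ of each test, the action also names a candidate $y'$ that fits the current register, including the old contents of cell $j$. When the test draws its new digit $z_j$, cell $j$ is overwritten with $(z_j,\chi_{z_j}(y'))$. The candidate is not stored.
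2. In step 1 of each test after the first, the candidate must also be admitted by the preceding verdict. The parts of that verdict outside the register are then discarded.
3. After the last test, the controller names a string that fits the register and moves to its exit.

Only step 1 of a test uses $g$, and only step $J+1$ uses $f$. A controller that always names a hit and follows Lemma 8 reaches its exit with probability 1.

Fix a non-hit $y$. Call a write to the register *true* if the pair written agrees with $y$, and *false* otherwise. Cells are written in cyclic order, so reaching exit $y$ requires the last $\ell$ of the $K\ell$ writes to be true. Hence either all writes are true, or some false write is immediately followed by $\ell$ true ones. Whenever the candidate differs from $y$, the write is true with conditional probability at most $n/p\le2^{-b}$.

For the first event, group the tests into consecutive pairs. Conditional on the past, the first test of a pair fails or excludes $y$ with probability at least $1/4$. After an exclusion, the next step fails or makes a false write with probability at least $1/2$. So all $K\ell$ writes occur and are true with probability at most $(7/8)^{K/2}\le2^{-\tau-1}$.

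For the second event, a false write prevents the controller from naming $y$ in each of the next $\ell$ writes, including the one that replaces it. A union bound over the position of the false write gives probability at most

$$K\ell\,2^{-b\ell}\le K\ell\,2^{-b}\,2^{-\tau}\le2^{-\tau-1}.$$

Together these two bounds prove condition 3.

The first $\ell$ test digits are the register's seeds and are stored only once. Thus a state holds at most $J$ digits, $\ell$ fingerprint values, one of $v$ and $v'$, and the pair $(u,e)$. Each layer before the exits has at most $p^{J+\ell+1}p_0^2=2^{k+\tau+o(n)}$ states. There are $O(KJ)=O(n^2)$ layers, and $2^dp^{2^{b+1}}$ actions suffice. ∎

### 5.5 The Lower Bounds

Call a family of MDPs *sparse* if $|A|\le|S|$, every row has $O(\log|S|)$ successors, and $1/(1-\gamma)=|S|^{o(1)}$. The following bounds hold for both types of sweep algorithm, along an infinite sequence of sizes $|S|$.

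**Theorem 11 (Nearly linear slack is necessary)** *Fix an integer $L\ge2$ and $0\le\alpha<1-L/(2^L-1)$. There is a sparse family on which computing an $(|S|^\alpha,1/4)$-bound has cost at least*

$$|S|^{1/(2^L-1)-o(1)}.$$

**Proof** Let $n=2^Lw$, where the integer $w$ tends to infinity. Build an $L$-level tree of the filters of Lemma 9, with

$$d_i=k_i=2^{L-i}w,\qquad \tau_i=k_i-w.$$

Level $i$ has $2^{n-2k_i}$ filters, each with at most $2^{2k_i-w+o(n)}$ states. There are $2^{n-w}$ leaves. Therefore

$$|S|=2^{(2^L-1)w+o(w)},\qquad T=(2^L-1-L)w,\qquad D=2^{o(w)}.$$

The number of actions is at most $2^{n/2+o(n)}\le|S|$, so the family is sparse. The assumption on $\alpha$ gives $|S|^\alpha\le2^T/8$ for large $w$. By Lemma 7, the cost is at least $2^{w-o(w)}$. ∎

Since $L/(2^L-1)\to0$, no sweep algorithm whose cost is polynomial in $1/(1-\gamma)$ and $\log(|S||A|)$ can guarantee a factor of $|S|^{1-\varepsilon}$ for any fixed $\varepsilon>0$. Theorem 3 achieves a factor of $O(|S|)$ at such a cost.

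**Theorem 12 (The trade-off)** *Fix $0\le\alpha<1/2$ and $\varepsilon>0$. Computing an $(|S|^\alpha,1/4)$-bound has cost*

*(a) at least $|S|^{1-\alpha-\varepsilon}$ on a family with $1/(1-\gamma)=O(\log^2|S|)$ and $\log|A|=|S|^{o(1)}$;*

*(b) at least $|S|^{1-2\alpha-\varepsilon}$ on a sparse family.*

**Proof** Choose a rational $\beta$ with $\alpha<\beta<\min(1/2,\alpha+\varepsilon/3)$. Let $N$ tend to infinity through integers for which $\beta N$ is an integer. Use a single filter with $k=(1-\beta)N$, $\tau=\beta N$, and $n=d+k$. For (a), use Lemma 10 with $d=N$. For (b), use Lemma 9 with $d=(1-\beta)N$.

After padding to at least $2^N$ states, both families have $|S|=2^{N+o(N)}$ and $D=2^{o(N)}$, and they satisfy the stated restrictions. For large $N$ we have $|S|^\alpha\le2^\tau/8$. Lemma 7 gives cost at least $2^{d+k-N-o(N)}$. This is $|S|^{1-\beta-o(1)}$ in case (a) and $|S|^{1-2\beta-o(1)}$ in case (b). ∎

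For $\alpha>0$, Theorem 3 has cost $|S|^{1-\alpha+o(1)}$ on the family in (a), so the exponent $1-\alpha$ is exact. Part (b), with $\alpha$ arbitrarily small, shows that solving one MDP per state is essentially optimal for any subpolynomial factor, even on sparse MDPs.

## 6. Summary and Conclusions

This paper has asked how tight a policy-independent occupancy bound can be if it must cost about as much as value iteration. The exponential slack of $\overline\mu$ can be reduced to a factor linear in $|S|$. No sweep algorithm of comparable cost can reduce it to $|S|^{1-\varepsilon}$, even when the model is known exactly. Nearly linear worst-case slack is therefore a property of this whole class of algorithms.

These results concern the computation of bounds that hold for all policies. They do not bound the number of simulator calls made by DDV-UPPER. They also do not apply to the occupancy of one chosen policy, which is what the more successful DDV-OUU heuristic uses.

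Three questions remain open. The first is whether Theorem 12(a) holds with polynomially many actions. The second is the exact cost for factors above $\sqrt{|S|}$. For a factor of $|S|^{1-\varepsilon}$ with small $\varepsilon$, our results place the cost exponent between $\Omega(\varepsilon/\log(1/\varepsilon))$ and $\varepsilon$. The third is whether algorithms with random access to the transition table, which our lower bounds do not cover, can do substantially better.
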